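\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\KC}{\mathsf{KC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\xor}{\mathrm{XOR}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{Transcript Correlation in Secure Three-Party Computation\\
and the Ruzsa--Szemer\'edi Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data, Prabhakaran and Prabhakaran bound the communication of secure
three-party computation in part by showing that the transcripts on different
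links must be correlated. We ask how much correlation is really needed. An
operational form of the question is how many bits must be sent when each pair
of parties shares an unlimited random key for free. Throughout, one party is
passively corrupt, security is perfect unless stated otherwise, and
communication is measured in expectation.

For randomized functions, the answer is given by an open problem of extremal
graph theory. Let $n^2 2^{-\sigma(n)}$ be the largest number of triangles in a
tripartite graph with parts of size $n$ in which every edge lies in exactly
one triangle. Consider the XOR of two bits, flipped with probability
$\delta<1/2$, and put $s=\sigma(\lceil1/\delta\rceil)$. We prove that its
communication complexity with pairwise keys lies between $s-6$ and
$3s+O(\sqrt{s+1})$. Without keys, and for uniform inputs, the least total
correlation of the three transcripts is $\Theta(s)$ as $\delta\to0$. Both
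costs are therefore $\Omega(\log^*(1/\delta))$ and
$O(\sqrt{\log(1/\delta)})$, and finding their order of growth is equivalent to
finding that of $\sigma$.

For fixed alphabets, we determine the keyed complexity of every non-constant
randomized function with a one-bit output, up to multiplicative and additive
constants. We also show that direct sum fails by an unbounded factor: any
$r\ge\log(1/\delta)$ copies of noisy XOR cost $O(1)$ per copy in both measures.
\end{abstract}

\section{Introduction}

Three parties joined by private links can compute any finite deterministic
function without a single curious party learning more than it
should~\cite{BGW88,CCD88}. Data, Prabhakaran and Prabhakaran~\cite{DPP14} gave
generic lower bounds on the entropies of the three transcripts
$M_{12},M_{23},M_{31}$ of such a protocol, for randomized functions as well.
Their proofs split the entropy of a transcript as
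\[
H(M_{12})=I(M_{12};M_{23})+I(M_{12};M_{31}|M_{23})+H(M_{12}|M_{23},M_{31}).
\]
The last term is randomness confined to one link. The first two measure how
the link is tied to the others, and they are the subject of the information
inequality and the residual information bounds of~\cite{DPP14}.

There, these correlations are a step towards bounding entropy. Here we study
them for their own sake. \emph{If randomness confined to a link is free, how
close to independent can the three transcripts be?} The question has a
practical counterpart. Efficient three-party protocols give each pair of
parties a key, expand the keys locally, and pay only for the remaining
messages~\cite{CDI05,AFLNO16}. How many bits must those messages contain?

Residual information is at most the logarithm of the alphabet size, so one
might expect a constant answer for functions of one-bit inputs with a one-bit
output. On the other hand, the usual way to produce a secret event of
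probability $\delta=2^{-k}$ is to multiply $k$ secret random bits, which
suggests an answer of order $\log(1/\delta)$. We show that both guesses are
wrong. The cost is governed by the density of Ruzsa--Szemer\'edi graphs on
about $1/\delta$ vertices. Every secure protocol contains such a graph, and
every such graph can be made into a secure protocol.

We work in the setting of~\cite{DPP14}. Alice has an input $X$, Bob has an
input $Y$, and Charlie obtains an output $Z\sim p_{Z|XY}$. Interaction is
unrestricted, and one party may be passively corrupt.

\subsection{Results and Techniques}

Let $\KC$ be the least expected communication of a perfectly secure protocol
with free pairwise keys. Let $\TC$ be the least total correlation of the
transcripts of a perfectly secure protocol without keys. With $\sigma$ as in
the abstract, write $\sigma_\delta=\sigma(\lceil1/\delta\rceil)$, and let
$s(p)$ be the largest $\sigma_\delta$ over the nonzero entries
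$\delta=p(z|x,y)$. The proofs have three ingredients.

\begin{itemize}
\item \emph{Protocols give graphs.} Take the values of the three keys as
vertices, so that each party sees an edge. A fixed transcript is then the set
of triangles of a graph. If a rare outcome is hidden from every party, no edge
lies in many triangles, and sampling vertices leaves a Ruzsa--Szemer\'edi
graph. This gives $\KC\ge s(p)-6$ whenever the columns $p(z|\cdot,\cdot)$ are
linearly independent (Theorem~\ref{thm:keyed}).

\item \emph{A normalized factorization.} Without keys, the transcripts
themselves serve as vertices. Their joint density is a product of three local
factors, and we show that these can be chosen so that none is often small. This
gives $\TC\ge\Omega(s(p))-O(1)$ for independent inputs, provided that the
marginal probabilities of $X,Y,Z$ are bounded below
(Theorem~\ref{thm:corr}).

\item \emph{Graphs give protocols.} An extremal graph is sparse and may be
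irregular, whereas perfect security requires every party's posterior to be
exactly $\delta$. We let the parties choose privately among three independent
samples of the graph. The rare outcome arises when they choose the same
sample, and the common outcome when they all choose different ones. Suitable
weights then cancel all irregularities. The result is a secret coin of any
real bias $\delta\le1/2$, for $3\sigma_\delta+O(\sqrt{\sigma_\delta+1})$
expected bits (Theorem~\ref{thm:coin}).
\end{itemize}

Section~\ref{sec:apps} draws the following conclusions.
\begin{itemize}
\item For XOR with noise $\delta\to0$, we determine $\KC$ within a factor
$3+o(1)$, and $\TC$ under uniform inputs within a constant factor, in terms of
$\sigma_\delta$. A keyed protocol with $o(\sqrt{\log(1/\delta)})$ bits would
beat the graphs obtained from Behrend's construction. A lower bound of
$\omega(\log^*(1/\delta))$ would beat the bound obtained from Fox's removal
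lemma. Up to constants, the keyed lower bound also holds for statistical
error $\delta/100$.

\item For fixed alphabets, $1+\KC=\Theta(1+s(p))$ for every function with
linearly independent columns. This includes every non-constant function with
a one-bit output.

\item In both measures, $r$ copies of noisy XOR cost
$O(r+\sqrt{r\log(1/\delta)})$. Hence no lower bound that adds up over
independent copies can show that one copy has unbounded cost.
\end{itemize}
The constants hidden in our upper bounds are large, and we have not tried to
reduce them.

\subsection{Related Work}

The closest work is~\cite{DPP14} and its journal version~\cite{DPP16}. Their
bounds on the mutual information between two transcripts are residual
informations of the inputs and outputs, and so are at most one bit for noisy
XOR. The associated secret sharing problem is studied further
in~\cite{ARNPP23}. We know of no earlier super-constant lower bound on keyed
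three-party communication for functions over fixed alphabets, and of no earlier
perfectly secure keyed protocol for noisy XOR with $o(\log(1/\delta))$ bits.

In the two-party setting, Goyal, Narayanan and Prabhakaran~\cite{GNP22} showed
that perfectly secure $\delta$-noisy coin tossing takes $\Theta(\log(1/\delta))$
oblivious transfers. So it is known that small probabilities can be costly,
but the cost in our setting turns out to be different. Champion, shelat and
Ullman~\cite{CsU19} sample $d$ biased coins with statistical error
$2^{-\lambda}$ using $O(\log(\lambda+\log d))$ gates per coin. Kopp and
Wiltshire-Gordon~\cite{KW10}, following Yao~\cite{Yao82}, proved that three
parties with finite random sources can hide exactly the algebraic biases. Our
protocols use a geometric random variable and handle all real biases.

Ruzsa--Szemer\'edi graphs~\cite{RS78} are familiar in communication complexity
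without security. Chandra, Furst and Lipton~\cite{CFL83} used Behrend's
sets~\cite{Beh46} and random translates to solve Exactly-$N$ in the
number-on-the-forehead model. Linial, Pitassi and Shraibman~\cite{LPS17}
related the complexity of Latin squares in that model to Ruzsa--Szemer\'edi
graphs; see also~\cite{AS20}. Pairwise keys are numbers on foreheads, and we
borrow from these works the view of a transcript as a graph, the use of random
translates, and the squared-norm test. Their protocols correspond to coverings
of an entire Latin square, and they reveal the answer. Our task is to sample an
event that stays perfectly hidden, and its cost corresponds to the density of
a single graph. Sampling vertices to isolate triangles is a standard device;
see, e.g.,~\cite{FZ22}.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are binary, and $\log^+t=\max\{\log t,0\}$. Alice, Bob and Charlie
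are parties $1,2,3$. A randomized function $p=p_{Z|XY}$ has finite alphabets
$\X,\Y,\Z$. Its \emph{columns} are the vectors $(p(z|x,y))_{x,y}$ for $z\in\Z$.
A \emph{$\delta$-coin} is a bit that equals $1$ with probability $\delta$. The
function $\xor_\delta$ maps bits $x,y$ to $x\oplus y\oplus N$, where $N$ is a
$\delta$-coin.

\paragraph{Protocols.}
A \emph{plain} protocol is a protocol in the sense of~\cite{DPP14}. The parties
have independent private coins $\rho_1,\rho_2,\rho_3$, may sample from
arbitrary distributions, and stop with probability one. Every message comes
from a prefix-free code determined by the earlier messages on its link. We
write $M=(M_{12},M_{23},M_{31})$ for the transcripts, $M_i$ for the two that
party $i$ sees, and $|M|$ for their total length. Kraft's inequality gives
$\sum_m2^{-|m|}\le1$. Hence, under any distribution on the possible
transcripts, entropy is at most expected length. The \emph{cost} of a protocol
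is the maximum of $\E|M|$ over the inputs.

In a \emph{keyed} protocol, each pair of parties also shares an infinite
uniform string. These three keys are independent of each other, of the coins
and of the inputs, and they are not part of the transcripts. We write $R_i$ for
the two keys and the coins of party $i$, and $V_i=(R_i,M_i)$ for its view.

\paragraph{Secure Computation.}
A protocol for $p$ is (perfectly) \emph{secure} if two conditions hold. First,
on inputs $x,y$, Charlie's output has law $p(\cdot|x,y)$. Second, the laws of
$V_1$, $V_2$ and $V_3$ given $(x,y,z)$ depend only on $x$, $y$ and $z$,
respectively. For plain protocols and inputs of full support, this is
equivalent to the definition in~\cite{DPP14}.

\paragraph{Two Cost Measures.}
$\KC(p)$ is the infimum of the costs of secure keyed protocols for $p$. Given
independent inputs of full support, the \emph{total correlation} of a plain
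protocol is
\[
\tau=D\bigl(p_M\,\big\|\,p_{M_{12}}p_{M_{23}}p_{M_{31}}\bigr)
=I(M_{12};M_{23})+I(M_{12};M_{31})+I(M_{23};M_{31}|M_{12}).
\]
It equals $H(M_{12})+H(M_{23})+H(M_{31})-H(M)$ when these entropies are finite.
$\TC(p)$ is the infimum of $\tau$ over secure plain protocols. The information
inequality \cite[Lemma~4]{DPP14} states that
$I(M_{23};M_{31}|M_{12})\le I(M_{23};M_{31})$. So $\tau$ is within a factor $3$
of the largest mutual information between two transcripts, and our results on
$\TC$ describe that quantity as well.

\subsection*{Ruzsa--Szemer\'edi Graphs}

An \emph{RS graph} is a tripartite graph in which every edge lies in exactly
one triangle. Let $\rs(n)$ be the largest number of triangles in an RS graph
with $n$ vertices in each part, and set
\[
\sigma(n)=\log\frac{n^2}{\rs(n)}\ge0,\qquad
\sigma_\delta=\sigma(\lceil1/\delta\rceil),\qquad
s(p)=\max_{p(z|x,y)>0}\sigma_{p(z|x,y)} .
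\]
Estimating $\rs(n)$ is the $(6,3)$-problem. As $n\to\infty$,
\begin{equation}\label{eq:known}
\Omega(\log^*n)\le\sigma(n)\le O(\sqrt{\log n}).
\end{equation}
Ruzsa and Szemer\'edi~\cite{RS78} proved that $\sigma(n)\to\infty$, and they
derived the upper bound from~\cite{Beh46}. The lower bound follows from Fox's
bound for the triangle removal lemma~\cite{Fox11}.

We do not assume that $\sigma$ is monotone. For $n'\le n$, keeping the
triangles inside random $n'$-subsets of the parts gives
$\rs(n')\ge(n'/n)^3\rs(n)$, that is, $\sigma(n')\le\sigma(n)+\log(n/n')$.
Therefore
\begin{equation}\label{eq:lip}
\sigma_{\delta'}\le\sigma_\delta+\log(2\delta'/\delta)
\qquad\text{for }0<\delta\le\delta'\le1 .
\end{equation}

\section{Lower Bounds on Communication and Correlation}\label{sec:lower}

We first extract an RS graph from a rare event that no party can predict. We
then find such an event in keyed protocols, and finally in plain ones.

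\subsection{From Rare Events to Graphs}

\begin{lem}\label{lem:sample}
Let $A,B,C,\rho_1,\rho_2,\rho_3$ be independent, and let $R_1=(B,C,\rho_1)$,
$R_2=(A,C,\rho_2)$ and $R_3=(A,B,\rho_3)$. Let $\Ev=\Ev_1\cap\Ev_2\cap\Ev_3$,
where the event $\Ev_i$ is determined by $R_i$. Suppose that, for some
$0<\delta\le1$ and $\Gamma_0,\Gamma_1\ge1$,
\[
\Pr[\Ev]\ge\delta/\Gamma_0,\qquad
\Pr[\Ev\mid R_i]\le\Gamma_1\delta\quad\text{almost surely, for }i=1,2,3.
\]
Then $\sigma_\delta\le\log\Gamma_0+\frac32\log\Gamma_1+6$.
\end{lem}

\begin{proof}
Let $n=\lceil1/\delta\rceil$ and $\theta=1/(3\sqrt{\Gamma_1})$. Label the
vertices of three parts of size $n$ with independent copies of $A$, $B$ and $C$,
respectively. Each pair of vertices in different parts, together with a fresh
copy of the appropriate $\rho_i$, gives a copy of $R_i$. If this copy satisfies
$\Ev_i$, join the pair with probability $\theta$, independently of all else.

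A given triple is a triangle with probability $\theta^3\Pr[\Ev]$. Condition on
all the random choices for its vertices and pairs, and suppose that it is a
triangle. There are $3(n-1)$ other triples that share a pair with it. If the
shared pair carries the value $R_i$, such a triple is a triangle with
probability $\theta^2\Pr[\Ev\mid R_i]\le\delta/9$. Since $(n-1)\delta<1$, with
probability at least $2/3$ none of them is a triangle.

The triangles that share no edge with another triangle form an RS graph. Taking
their expected number and using $n\delta\ge1$, we get
\[
\rs(n)\ge\frac23\,n^3\theta^3\frac{\delta}{\Gamma_0}
\ge\frac{2n^2}{81\,\Gamma_0\Gamma_1^{3/2}} .
\]
Finally, $\log(81/2)<6$.
\end{proof}

\subsection{Lower Bounds on Keyed Communication}

Charlie learns $Z$, so privacy does not directly stop him from predicting it
from his keys. Linear independence of the columns does.

\begin{lem}\label{lem:indep}
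Suppose $p$ has linearly independent columns. In a secure keyed protocol for
$p$, run on any fixed inputs, $Z$ is independent of $R_i$ for each $i$.
\end{lem}

\begin{proof}
For $i=1,2$ this is part of privacy. Let $S$ be an event determined by $R_3$.
By privacy against Charlie, $q_z=\Pr[S\mid x,y,z]$ depends only on $z$. Also,
$\Pr[S]$ does not depend on the inputs. Thus $\sum_zp(z|x,y)(q_z-\Pr[S])=0$ for
all $x,y$, and so $q_z=\Pr[S]$ for all $z$.
\end{proof}

\begin{thm}\label{thm:keyed}
If $p$ has linearly independent columns, then $\KC(p)\ge s(p)-6$.
\end{thm}

\begin{proof}
Take a secure keyed protocol of cost $c$. Fix $x,y,z$ with
$\delta=p(z|x,y)>0$, and run the protocol on $x,y$. Every link is seen by Alice
or Bob, so each single transcript $M_{ij}$ is independent of $Z$. By linearity
of expectation, $\E[\,|M|\mid Z=z]\le c$. Hence $H(M|Z=z)\le c$, and some $m$
satisfies $\Pr[M=m\mid Z=z]\ge2^{-c}$.

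Let $\Ev_i$ be the event that party $i$, when fed its incoming messages from
$m$, sends its outgoing messages from $m$ and, if $i=3$, outputs $z$. This
event is determined by $R_i$, and
$\Ev=\Ev_1\cap\Ev_2\cap\Ev_3=\{M=m,Z=z\}$. We have $\Pr[\Ev]\ge2^{-c}\delta$.
By Lemma~\ref{lem:indep}, $\Pr[\Ev\mid R_i]\le\Pr[Z=z\mid R_i]=\delta$.
Lemma~\ref{lem:sample}, with the keys as $A,B,C$, gives $\sigma_\delta\le c+6$.
\end{proof}

The argument tolerates a small error. Call a keyed protocol
\emph{$\eta$-secure} if each party $i$ has a simulator, receiving $x$, $y$ or
the ideal output respectively, with the following property. On all inputs,
$(V_i,Z)$ is within statistical distance $\eta$ of the pair formed by the
simulated view and the ideal output. The next theorem is proved in
Appendix~\ref{app:lower}.

\begin{thm}\label{thm:stat}
If $0<\delta\le1/4$ and $\eta\le\delta/100$, every $\eta$-secure keyed protocol
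for $\xor_\delta$ has cost at least $(\sigma_\delta-9)/12$.
\end{thm}

\subsection{A Factorization for Protocols and Lower Bounds on Correlation}

In a plain protocol nothing is marked as a key, and the transcripts may be very
long. We shall apply Lemma~\ref{lem:sample} to independent copies of the three
transcripts. Write $(X_1,X_2,X_3)=(X,Y,Z)$, with alphabets $\X_1,\X_2,\X_3$.
Let $P$ be the law of the execution, and let
$\mu=p_{M_{12}}p_{M_{23}}p_{M_{31}}$. The following lemma is where we use that
the transcripts come from a protocol and not from a dealer.

\begin{lem}\label{lem:factor}
For a plain protocol with independent inputs, there are functions $F_i\ge0$
such that, whenever $\mu(m)>0$,
\[
P(x_1,x_2,x_3,m)=\mu(m)\prod_{i=1}^3F_i(x_i,m_i),
\]
and such that $\E_P[1/F_i(X_i,M_i)]\le|\X_i|$ for each $i$.
\end{lem}

\begin{proof}
Order the messages within each round in a fixed way. Let $f_i(x_i,m_i)$ be the
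product of the probabilities with which party $i$ sends its messages in $m_i$,
multiplied by the probability of its input $x_i$ (for $i=1,2$) or of its output
$x_3$ given $m_3$ (for $i=3$). Then $P=f_1f_2f_3$.

Let $\bar f_i(m_i)$ be the product, over the same messages, of the
$P$-probability of the message given only the earlier messages \emph{on its own
link}. The chain rule on each link gives $\mu=\bar f_1\bar f_2\bar f_3$. Put
$F_i=f_i/\bar f_i$. Then
\[
\E_P[1/F_1]\le\sum_{x_1}\ \sum_{x_2,x_3,\,m:\,\mu(m)>0}
\bar f_1(m_1)f_2(x_2,m_2)f_3(x_3,m_3).
\]
Consider the experiment in which Alice ignores her input and draws each message
from its conditional distribution given the history of its link. The terms of
the inner sum are probabilities of distinct outcomes of this experiment, so
they add up to at most $1$. The same argument applies to Bob and Charlie.
\end{proof}

\begin{thm}\label{thm:corr}
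Suppose that $X$ and $Y$ are independent, and that every value of each of
$X,Y,Z$ has probability at least $\beta>0$. Then
\[
\TC(p)\ge\frac{\beta}{100}\,s(p)-3\log(1+1/\beta).
\]
\end{thm}

\begin{proof}
Take a secure plain protocol with total correlation $\tau<\infty$, and put
$g=\log(1+1/\beta)\ge1$. Since $|\X_i|\le1/\beta$, Lemma~\ref{lem:factor} and
Jensen's inequality give $\E_P\log^+(1/F_i)\le\E_P\log(1+1/F_i)\le g$. Also
$F_1F_2F_3\le P(M)/\mu(M)$, so $\E_P\log(F_1F_2F_3)\le\tau$. Together these give
\[
\E_P\log^+F_i\le\tau+3g .
\]
Let $G_i(m_i)=P(m_i)/\mu(m_i)$. Then $\E_P\log G_i$ is the mutual information
between two transcripts, which is at most $\tau$, and $\E_P[1/G_i]\le1$. In the
same way, $\E_P\log^+G_i\le\tau+1\le\tau+3g$.

Set $u=18(\tau+3g)/\beta$ and $\theta=\beta^2/18$. By Markov's inequality, each
of the nine events
\[
F_i<\theta,\qquad F_i>2^u,\qquad G_i>2^u\qquad(i=1,2,3)
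\]
has $P$-probability at most $\beta/18$.

Fix $(x_1,x_2,x_3)$ with $\delta=p(x_3|x_1,x_2)>0$. Its probability $\pi$ lies
in $[\beta^2\delta,\delta]$. Let $Q$ be the law of $M$ given this triple. By
privacy,
\begin{equation}\label{eq:Q}
Q(m_i)=P(m_i|x_i)\le P(x_i,m_i)/\beta .
\end{equation}
Let $\Ev_i=\{m_i:\theta\le F_i(x_i,m_i)\le2^u,\ G_i(m_i)\le2^u\}$ and
$\Ev=\Ev_1\cap\Ev_2\cap\Ev_3$. By~\eqref{eq:Q} and a union bound,
$Q(\Ev)\ge1/2$. Since $\pi Q=\mu F_1F_2F_3$, it follows that
\[
\mu(\Ev)\ge2^{-3u}\pi Q(\Ev)\ge2^{-3u-1}\beta^2\delta .
\]
For $m_i\in\Ev_i$, the same identity and~\eqref{eq:Q} give
\[
\mu(\Ev\mid m_i)\le\theta^{-3}\,\frac{\pi Q(m_i)}{\mu(m_i)}
\le\frac{2^u\delta}{\theta^3\beta},
\]
and for other $m_i$ the left side is zero. Apply Lemma~\ref{lem:sample} with
$(A,B,C)=(M_{23},M_{31},M_{12})$ drawn from $\mu$ and with constant $\rho_i$.
We obtain
\[
\sigma_\delta\le4.5u+7+4.5\log18+12.5\log(1/\beta)\le4.5u+39g\le5.5u,
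\]
where the last step uses $u\ge54g$. Thus $\sigma_\delta\le99(\tau+3g)/\beta$.
\end{proof}

\section{Matching Protocols}\label{sec:upper}

We compute on shared bits, using replicated sharing: a bit is the XOR of three
random-looking pieces, one known to each pair of parties. We rely on the
following standard fact~\cite{BGW88,Mau06,LWZ11}.

\begin{fact}\label{fact:mpc}
XOR and negation of shared bits need no communication. Sharing a party's bit,
computing the AND of two shared bits, and opening a shared bit to one or all
parties each take $O(1)$ bits. Applying a permutation known to two parties to
$r$ shared bits takes $O(r)$ bits. Conditioned on all data outside these
operations, the law of what a party sees within them depends only on its own
inputs to them and on the bits opened to it.
\end{fact}

A party's \emph{local data} consists of the values it samples or receives
outside these operations, including those drawn from its keys, and the bits
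opened to it. A shared random variable is \emph{hidden} if it is independent of
the local data of each single party. By Fact~\ref{fact:mpc}, it is then
independent of that party's whole view. For example, the XOR of random bits
shared by Alice and by Bob is a hidden uniform bit. Hidden variables produced
by independent executions are jointly hidden.

\subsection{Three Tools}

The following lemmas are proved in Appendix~\ref{app:upper}. The first trades
the sparsity of an RS graph for colors.

\begin{lem}\label{lem:color}
On three parts of size $n$ there is a family $\T$ of edge-disjoint triangles,
colored with at most $2^{\sigma(n)}$ colors, such that:
\begin{enumerate}
\item[(a)] $n^2/24\le|\T|\le n^2$;
\item[(b)] the number $d(v)$ of members of $\T$ through a vertex $v$ is either
$0$ or in $[n/72,n]$;
\item[(c)] if edges inherit the colors of their triangles, then any three edges
of the same color that form a triangle form a member of $\T$.
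\end{enumerate}
\end{lem}

The second produces a coin whose real bias is chosen by the parties, at a cost
that depends only on how far the bias is from $0$ and $1$. The parties need not
know whether their choices agree.

\begin{lem}\label{lem:adjust}
Let $L\ge8$ be a power of two, and let party $i$ hold a real number
$\lambda_i\in[3/L,1-3/L]$. There is a protocol with $O(\log L)$ expected bits
that produces a shared bit $D$ such that:
\begin{enumerate}
\item[(a)] the local data of party $i$ is a function of $\lambda_i$ and fresh
randomness;
\item[(b)] $\Pr[D=1]\le\lambda_3+3/L$;
\item[(c)] if $\lambda_1=\lambda_2=\lambda_3=\lambda$, then $D$ is a hidden
$\lambda$-coin.
\end{enumerate}
\end{lem}

The third is needed only for the constant $3$ in Theorem~\ref{thm:coin}.
Fact~\ref{fact:mpc} alone would give $O(\ell)$ bits.

\begin{lem}\label{lem:eq}
Let each party hold an $\ell$-bit string, where $\ell\ge1$. There is a keyed
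protocol with $3\ell+O(\sqrt\ell)$ bits that computes a shared bit indicating
whether the three strings are equal. Apart from its own string, the local data
of each party is independent of the three strings.
\end{lem}

\subsection{Sampling a Hidden Coin}

\begin{thm}\label{thm:coin}
For every real $0<\delta\le1/2$, there is a keyed protocol that produces a
hidden $\delta$-coin with $3\sigma_\delta+O(\sqrt{\sigma_\delta+1})$ expected
bits. The implied constant is absolute.
\end{thm}

\begin{proof}
Put $s=\sigma_\delta$, $\kappa=1/(200(s+1))$ and $\gamma=72^{-2}$. Let $L$ be
the least power of two with $3/L\le\kappa/72^3$, so that
$\log L=O(\log(s+2))$. If $\delta\ge\kappa$, Lemma~\ref{lem:adjust} with
$\lambda_i=\delta$ already proves the theorem.

Otherwise let $n=\lceil\kappa/\delta\rceil$, so that
$\kappa\le n\delta\le2\kappa$, and take $\T$ from Lemma~\ref{lem:color}.
By~\eqref{eq:lip}, a color can be written with
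$\ell=\lceil s+\log(2/\kappa)\rceil$ bits. For $T=(a,b,c)\in\T$, define
\[
\lambda(T)=\frac{\delta}{1-\delta}\cdot\frac{d(a)d(b)d(c)}{|\T|}.
\]
Parts (a) and (b) of Lemma~\ref{lem:color} give
$\kappa/72^3\le\lambda(T)\le96\kappa<1/2$, so $\lambda(T)$ is a valid input to
Lemma~\ref{lem:adjust}. They also show that the probability in Step~2 below is
at most $1$. The parties repeat the following trial, with fresh randomness,
until it succeeds.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1:} One trial for a hidden $\delta$-coin
\smallskip\hrule
\begin{enumerate}
\item For each $t\in\mathbb Z_3$, draw from the keys independent vertices
$A_t,B_t,C_t$, one in each part, choosing $v$ with probability $d(v)/|\T|$.
Alice sees $(B_t,C_t)$, Bob sees $(A_t,C_t)$, and Charlie sees $(A_t,B_t)$.

\item Party $i$ privately picks a uniform $t_i\in\mathbb Z_3$. Let $v,w$ be the
two vertices it sees at index $t_i$. If they lie in a triangle $T_i\in\T$, the
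party becomes \emph{active} with probability $\gamma|\T|/(d(v)d(w))$. If not,
it stays inactive and takes $T_i$ to be a fixed member of $\T$.

\item Run Lemma~\ref{lem:adjust} with $\lambda_i=\lambda(T_i)$, obtaining a
shared bit $D$.

\item Compute shared indicators of the two events
\begin{align*}
S_0&:\ \text{all parties are active, and }(t_2,t_3)=(t_1+1,t_1+2);\\
S_1&:\ \text{all parties are active, }t_1=t_2=t_3,\text{ and }D=1.
\end{align*}
Open $S_0\vee S_1$ to everyone. If it is $0$, the trial fails.

\item Using Lemma~\ref{lem:eq}, compute the shared bit $N$ which is $1$ exactly
when $S_1$ holds and $T_1,T_2,T_3$ have the same color. Open $S_0\vee N$ to
everyone. If it is $1$, the trial succeeds with shared output $N$. Otherwise it
fails.
\end{enumerate}
\hrule\medskip

\emph{Correctness and privacy.} Set $N=0$ in a trial that fails at Step~4. A
trial succeeds exactly when one of the disjoint events $S_0$ and $\{N=1\}$
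occurs.

Suppose that one vertex of a party's chosen pair is fixed to be $v$, and the
other is random. The party is then active with probability
\begin{equation}\label{eq:regular}
\sum_{w}\frac{d(w)}{|\T|}\cdot\frac{\gamma|\T|}{d(v)d(w)}=\gamma,
\end{equation}
since the sum runs over the $d(v)$ neighbors of $v$ in the other part.

Condition on Alice's local data $\Lambda$ from Steps 1--3. If she is inactive,
the trial fails, so suppose she is active with $T_1=(a,b,c)$. By
Lemma~\ref{lem:adjust}(a), Step~3 tells her nothing further about the choices
made in Steps 1 and 2.

The event $S_0$ requires Bob and Charlie to pick $t_1+1$ and $t_1+2$. Their
pairs then contain $A_{t_1+1}$ and $A_{t_1+2}$, which are independent of each
other and of $\Lambda$. So by~\eqref{eq:regular},
\[
\Pr[S_0\mid\Lambda]=\gamma^2/9 .
\]

By Lemma~\ref{lem:color}(c) and edge-disjointness, $N=1$ holds exactly when
$t_2=t_3=t_1$, $A_{t_1}=a$, Bob and Charlie are active, and $D=1$. The first
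three conditions imply $T_1=T_2=T_3$. Lemma~\ref{lem:adjust}(c) then says that
$D=1$ has conditional probability $\lambda(T_1)$. Hence
\[
\Pr[N=1\mid\Lambda]
=\frac19\cdot\frac{d(a)}{|\T|}\cdot\frac{\gamma|\T|}{d(a)d(c)}
\cdot\frac{\gamma|\T|}{d(a)d(b)}\cdot\lambda(T_1)
=\frac{\gamma^2}{9}\cdot\frac{\delta}{1-\delta}.
\]

Thus, given $\Lambda$ and success, $N$ is a $\delta$-coin. The rest of Alice's
local data does not change this. Both opened bits equal $1$ on success, her
data from Lemma~\ref{lem:eq} is independent of Steps 1--4, and the earlier
trials are independent of the successful one. The same computation applies to
Bob and Charlie, since Steps 1, 2 and 4 are cyclically symmetric and the
guarantees we used from the lemmas hold for every party.

\emph{Cost.} We have $\Pr[S_0]=\gamma^3/9$, so the expected number of trials is
$O(1)$. Steps 1--4 cost $O(\log L)$ expected bits per trial. By
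Lemma~\ref{lem:adjust}(b), $\Pr[S_1]\le97\kappa$. So the expected number of
executions of Step~5 is
\[
\frac{\Pr[S_0\vee S_1]}{\Pr[S_0\vee N]}\le1+\frac{\Pr[S_1]}{\Pr[S_0]}
=1+O(\kappa).
\]
The total is $O(\log L)+(1+O(\kappa))(3\ell+O(\sqrt\ell))$. As
$\kappa\ell=O(1)$, this is $3s+O(\sqrt{s+1})$.
\end{proof}

\subsection{General Functions and Plain Protocols}

Call a keyed protocol \emph{simple} if it uses each key as a sequence of fresh
symbols from a finite alphabet, with finitely many used in expectation, and if
the transcript so far on that link determines when the next symbol is drawn
and its distribution. All our protocols are simple once every bit opened to all
parties is repeated on all three links. This adds $O(1)$ bits per opening.

\begin{lem}\label{lem:plain}
A simple secure keyed protocol of cost $c$ yields a secure plain protocol of
total correlation at most $c$.
\end{lem}

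\begin{proof}
Whenever a key symbol is needed, one end of the link samples it and sends it to
the other. Each party's view is then no more informative than before, so
security is preserved. Let $h_{ij}<\infty$ be the expected sum of the entropies
of the distributions sampled for link $ij$. The chain rule on each link, with
Kraft's inequality for the other messages, gives
$\sum H(M_{ij})\le\sum h_{ij}+c$. Every symbol is fresh given the entire past,
so the chain rule on the whole execution gives $H(M)\ge\sum h_{ij}$.
\end{proof}

\begin{thm}\label{thm:general}
For every randomized function $p$, and all independent inputs of full support,
both $\KC(p)$ and $\TC(p)$ are
$O\bigl(|\X||\Y||\Z|\,(s(p)+\log(2|\Z|))\bigr)$.
\end{thm}

\begin{proof}
Fix $x,y$, and list the nonzero entries of $p(\cdot|x,y)$ as
$p_1\le\dots\le p_k$. For each $j<k$, produce a hidden coin of bias
$\delta_j=p_j/(p_j+\dots+p_k)\le1/2$. Since $p_j\le\delta_j\le kp_j$,
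inequality~\eqref{eq:lip} gives $\sigma_{\delta_j}\le s(p)+\log(2k)$. Let
$Z_{xy}$ be the output whose index is that of the first coin equal to $1$, or
the $k$th output if there is no such coin. Then $Z_{xy}$ is hidden, has law
$p(\cdot|x,y)$, and its indicator vector takes $O(|\Z|)$ AND gates to compute.

Do this for all $x,y$. Alice and Bob then share the indicator vectors of their
inputs, and the parties select $Z_{XY}$ and open it to Charlie. The local data
from the sampling phase is independent of the inputs and of the table
$(Z_{xy})$, so the protocol is secure. Theorem~\ref{thm:coin} and
Lemma~\ref{lem:plain} give the bounds.
\end{proof}

\section{Application to Specific Functions}\label{sec:apps}

\paragraph{Noisy XOR.}
Our bounds are closest for this function.

\begin{thm}\label{thm:xor}
For $0<\delta<1/2$, with uniform inputs in the case of $\TC$,
\begin{align*}
\sigma_\delta-6&\le\KC(\xor_\delta)\le3\sigma_\delta+O(\sqrt{\sigma_\delta+1}),\\
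\sigma_\delta/200-5&\le\TC(\xor_\delta)\le3\sigma_\delta+O(\sqrt{\sigma_\delta+1}).
\end{align*}
As $\delta\to0$, both quantities are $\Omega(\log^*(1/\delta))$ and
$O(\sqrt{\log(1/\delta)})$.
\end{thm}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:keyed} and from
Theorem~\ref{thm:corr} with $\beta=1/2$. For the upper bounds, produce a hidden
$\delta$-coin $N$ by Theorem~\ref{thm:coin}, share $X$ and $Y$, and open
$X\oplus Y\oplus N$ to Charlie. Lemma~\ref{lem:plain} handles $\TC$. The last
claim follows from~\eqref{eq:known}.
\end{proof}

\paragraph{All Functions with a One-Bit Output.}
For fixed alphabets, Theorems~\ref{thm:keyed} and~\ref{thm:general} give
\[
1+\KC(p)=\Theta(1+s(p)),
\]
uniformly over all $p$ with linearly independent columns. When $|\Z|=2$, the
two columns add up to the all-ones vector, so they are independent unless
$p(\cdot|x,y)$ is the same for all inputs. In particular, securely simulating a
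binary symmetric channel from Alice to Charlie, with Bob as a helper, costs
$\Theta(\sigma_\delta)$ as the crossover probability $\delta$ tends to zero.
Likewise, $1+\TC(p)=\Theta(1+s(p))$ under the hypotheses of
Theorem~\ref{thm:corr} with $\beta$ fixed.

Some hypothesis is needed in both lower bounds. Suppose Charlie is to receive
Alice's bit with probability $\delta$, and an erasure otherwise. He can toss
the $\delta$-coin himself and obtain its AND with Alice's bit. This costs
$O(1)$, although $s(p)\to\infty$ as $\delta\to0$.

\paragraph{Separating Protocols from Dealers.}
In the correlated multi-secret sharing of~\cite{DPP14}, a dealer who knows
$X,Y,Z$ writes the three transcripts. For noisy XOR with uniform inputs, the
dealer can split each party's bit into two additive shares and put one on each
of that party's links. The resulting transcripts are pairwise independent, and
their total correlation is less than one bit. By Theorem~\ref{thm:xor} and the
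information inequality, in any secure protocol some two transcripts have
mutual information $\Omega(\sigma_\delta)$ as $\delta\to0$.

\paragraph{Separating One Copy from Many.}
Let $\xor_\delta^{r}$ denote $r$ copies of $\xor_\delta$ with independent
noise. The following is proved in Appendix~\ref{app:many}.

\begin{thm}\label{thm:many}
For $0<\delta\le1/2$ and $r\ge1$, both $\KC(\xor_\delta^r)$ and, under uniform
inputs, $\TC(\xor_\delta^r)$ are $O(r+\sqrt{r\log(1/\delta)})$. The implied
constant is absolute.
\end{thm}

For $r\ge\log(1/\delta)$, the cost per copy is thus bounded independently of
$\delta$, while the cost of a single copy tends to infinity. The bounds
of~\cite{DPP14} were designed to survive amortization. No bound with that
property can detect the growth in Theorem~\ref{thm:xor}.

\paragraph{Open Problems.}
We have not narrowed the gap in~\eqref{eq:known}. Does
$\KC(\xor_\delta)/\sigma_\delta$ converge as $\delta\to0$, and to which number
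in $[1,3]$? Which extremal quantity governs functions with linearly dependent
columns? Finally, our protocols are short only in expectation. For
$\delta=2^{-k}$, does the worst-case cost have the same order?

\appendix

\section{Proof Omitted from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $\pi$ be the law of $R_3$, and let $\pi_z$ be its simulated law on output
$z$. Both $(1-\delta)\pi_0+\delta\pi_1$ and $\delta\pi_0+(1-\delta)\pi_1$ are
within $\eta$ of $\pi$. Solving for $\pi_0$ and $\pi_1$ shows that each is
within $\eta/(1-2\delta)\le2\eta$ of $\pi$.

Run the protocol on inputs $(0,0)$, and let $N$ be an independent
$\delta$-coin. Then $(R_3,Z)$ is within $3\eta$ of $(R_3,N)$. For $i=1,2$, the
pair $(V_i,Z)$ is within $2\eta$ of $(V_i,N)$.

Let $\mathcal B_i$ be the event that $\Pr[Z=1\mid R_i]>2\delta$. Then
\[
\Pr[Z=1,\mathcal B_i]\le\delta\Pr[\mathcal B_i]+3\eta
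\le\tfrac12\Pr[Z=1,\mathcal B_i]+3\eta,
\]
so $\Pr[Z=1,\mathcal B_i]\le6\eta$. Each link is seen by Alice or Bob, so
Markov's inequality gives
\[
\Pr\bigl[Z=1,\ |M_{ij}|>12\,\E|M_{ij}|\bigr]\le\delta/12+2\eta .
\]

Let $c$ be the cost. With probability at least
$\delta-\eta-18\eta-\delta/4-6\eta\ge\delta/2$, we have $Z=1$ and $|M|\le12c$,
and no $\mathcal B_i$ occurs. By Kraft's inequality, at most $2^{12c}$
transcripts have length at most $12c$. So for some $m$, the event
\[
\Ev=\{M=m,Z=1\}\setminus(\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3)
\]
has probability at least $2^{-12c-1}\delta$. As in the proof of
Theorem~\ref{thm:keyed}, it is an intersection of events determined by
$R_1$, $R_2$ and $R_3$. It also satisfies $\Pr[\Ev\mid R_i]\le2\delta$.
Lemma~\ref{lem:sample} gives $\sigma_\delta\le12c+9$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:upper}}\label{app:upper}

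\begin{proof}[Proof of Lemma~\ref{lem:color}]
Put $\epsilon=2^{-\sigma(n)}$. Take an RS graph with $\epsilon n^2$ triangles,
and identify each part with $\mathbb Z_n$. Form
$k=\lceil1/(6\epsilon)\rceil\le1/\epsilon$ copies of it on the same vertices,
shifting each part of each copy by an independent uniform offset. Keep a
triangle of copy $j$, with color $j$, if none of its edges belongs to another
copy.

A given edge belongs to a given other copy with probability $\epsilon$. So a
triangle is lost with probability at most $3(k-1)\epsilon\le1/2$, and some
choice of offsets keeps at least $k\epsilon n^2/2\ge n^2/12$ triangles. These
are edge-disjoint, which gives the upper bounds in (a) and (b).

As long as some vertex has $0<d(v)<n/72$, delete all the triangles through it.
This removes at most $3n\cdot n/72=n^2/24$ triangles and establishes (a) and
(b). For (c), three edges of color $j$ that form a triangle form a triangle of
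copy $j$. That is the only triangle of copy $j$ through any of the three edges,
so it is the member of $\T$ from which they inherit their color.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adjust}]
We use the information structure of the two-envelope puzzle~\cite{Nal89}: two
parties hold consecutive integers, and neither knows who holds the larger one
(unless it holds $0$). For a parameter $\lambda$, define
\[
\xi_0=0,\qquad e_j=\lfloor2\xi_j+L\lambda\rfloor,\qquad
\xi_{j+1}=2\xi_j+L\lambda-e_j\in[0,1).
\]
Each party computes these sequences from its own $\lambda_i$.

Charlie draws $J\ge0$ with $\Pr[J=j]=2^{-j-1}$. He sends the even member of
$\{J,J+1\}$ to Alice and the odd member to Bob, in unary. The recipient of $j$
privately draws a $\xi_j$-coin $U_j$. Charlie shares $e_J$ and the parity of
$J$, and Alice and Bob share their coins. The parties compute the shared integer
\[
W=e_J+U_{J+1}-2U_J .
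\]
We have $|W-L\lambda_3|<3$, so $0\le W\le L$. The parties generate a hidden
uniform element of $\{1,\dots,L\}$, and set $D=1$ if it is at most $W$. Given
everything else, $D$ is a $(W/L)$-coin. The expected cost is $O(\log L)$, and
(a) and (b) follow.

For (c), suppose that all parties use the same $\lambda$. Then
\[
W-L\lambda=(U_{J+1}-\xi_{J+1})-2(U_J-\xi_J).
\]
It suffices to show that this has mean zero given the local data of any one
party. Charlie's data is $J$, and the claim is clear. Now condition on the data
$(j,U_j)$ of Alice or Bob. The term involving the other party's coin has mean
zero. If $j=0$, then $U_0=\xi_0=0$, so the remaining term vanishes. If $j\ge1$,
then $J=j-1$ with probability $2/3$ and $J=j$ with probability $1/3$. The
remaining term then has mean
\[
\tfrac23(U_j-\xi_j)-\tfrac13\cdot2(U_j-\xi_j)=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
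Let $h=\lceil\sqrt\ell\rceil$ and $q=2^{h+1}$. Write the strings as vectors
$v_1,v_2,v_3\in\{0,\dots,2^h-1\}^h$. Draw uniform
$r_{12},r_{23},r_{31}\in\mathbb Z_q^h$ from the corresponding keys. Modulo $q$,
Alice sends $v_1+r_{31}$ to Bob, Bob sends $v_2+r_{12}$ to Charlie, and Charlie
sends $-2v_3+r_{23}$ to Alice. This takes $3h(h+1)=3\ell+O(\sqrt\ell)$ bits.
Each message is masked by the key that its recipient lacks, which proves the
claim about local data.

Define $a,b,c\in\{0,\dots,q-1\}^h$ by
\[
a\equiv v_2+r_{12}-r_{23},\qquad b\equiv-2v_3+r_{23}-r_{31},\qquad
c\equiv v_1+r_{31}-r_{12}\pmod q .
\]
Then $a+b+c\equiv v_1+v_2-2v_3$. Alice knows $b,c$, Bob knows $a,c$, and Charlie
knows $a,b$. Party $i$ completes its two vectors to the unique triple
$(a',b',c')$ of vectors in $\{0,\dots,q-1\}^h$ whose sum is $0$ modulo $q$.
Over the integers, it then forms the $O(h)$-bit fingerprint
\[
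\bigl((a'+b'+c')/q,\ \ \|a'+2b'\|^2,\ \ \|v_i\|^2\bigr).
\]
The parties test the three fingerprints for equality using
Fact~\ref{fact:mpc}, with $O(h)$ bits.

If $v_1=v_2=v_3$, every party obtains the triple $(a,b,c)$, and the
fingerprints agree. Conversely, suppose they agree, with first entry $w$. Put
$e=qw-(a+b+c)$ and $y=a+2b$. The three completed triples are $(a+e,b,c)$,
$(a,b+e,c)$ and $(a,b,c+e)$. So $\|y+e\|^2=\|y+2e\|^2=\|y\|^2$, and the identity
\[
\|y\|^2+\|y+2e\|^2-2\|y+e\|^2=2\|e\|^2
\]
forces $e=0$. Hence $v_1+v_2\equiv2v_3\pmod q$. Both sides have entries in
$[0,q)$, so they are equal. The three vectors $v_i$ have equal norms, and the
same identity now gives $v_1=v_2=v_3$.
\end{proof}

\section{Details Omitted from Section~\ref{sec:apps}}\label{app:many}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Fact~\ref{fact:mpc} and Lemma~\ref{lem:plain}, it suffices to give a simple
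keyed protocol of the stated cost that produces a hidden string of $r$
independent $\delta$-coins. We first sample its weight by rejection, and then
shuffle.

Let $\nu$ be the binomial distribution with parameters $r$ and $\delta$. Note
that $\nu(w)\ge\delta^r$ for $0\le w\le r$. Let $h$ be the power of two in
$[2(r+1),4(r+1))$. Out of $h$ slots, assign $k_w=\lceil(r+1)\nu(w)\rceil$ to
the weight $w$. This is possible because $\sum_wk_w\le2(r+1)$. For a slot $j$
assigned to $w$, put
\[
\alpha_j=\frac{(r+1)\nu(w)}{2k_w}\in[\delta^r/2,\,1/2].
\]
Write $\alpha_j=\lambda_j2^{-e_j}$, where $\lambda_j\in(1/4,1/2]$ and $e_j$ is
an integer with $0\le e_j\le r\log(1/\delta)$.

In one trial, the parties produce the following independent hidden variables.
\begin{itemize}
\item A uniform slot $J$, expanded into its indicator vector with $O(h)$ AND
gates.
\item A $\lambda_j$-coin $D_j$ for each assigned slot $j$, at $O(1)$ expected
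bits each by Lemma~\ref{lem:adjust}. For unassigned slots, $D_j=0$.
\item A $2^{-2^i}$-coin $C_i$ for each $i\ge0$ with $2^i\le r\log(1/\delta)$.
By Theorem~\ref{thm:coin} and~\eqref{eq:known}, $C_i$ costs $O(2^{i/2})$
expected bits, for a total of $O(\sqrt{r\log(1/\delta)})$.
\end{itemize}
Each binary digit of $e_J$ is an XOR of entries of the indicator vector, and so
is free. The same holds for each bit of the string $1^w0^{r-w}$, where $w$ is
the weight assigned to $J$. The parties compute and open the AND of $D_J$ with
all the $C_i$ for which digit $i$ of $e_J$ is $1$. They accept if the result is
$1$, and otherwise start again.

A trial costs $O(r+\sqrt{r\log(1/\delta)})$ expected bits. Given the local data
of any one party before the opening, it accepts with weight $w$ with probability
$(r+1)\nu(w)/(2h)$. So it accepts with probability more than $1/8$, and the
accepted weight is hidden and has law $\nu$.

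Finally, each pair of parties in turn applies a uniform permutation, drawn from
its key, to the shared string $1^w0^{r-w}$. This costs $O(r)$ bits. Every party
misses one of the three permutations. Given its local data and $w$, the result
is therefore uniform among the strings of weight $w$. Hence the result is a
hidden string of $r$ independent $\delta$-coins.
\end{proof}

\end{document}
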